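# Basis-Free Heavy Hitters in the Streaming Model: Locating All Heavy Rank-One Tensors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heavy hitters for a tensor $W\in(\mathbb C^d)^{\otimes p}$ that receives rank-one updates in a stream. Mahankali and Woodruff [1] find the large *entries* of $W$ in time polynomial in $p$. We solve the problem in all product bases at once. From a linear sketch of size $d\cdot\mathrm{poly}(p/\varepsilon)$, and in time $\mathrm{poly}(pd/\varepsilon)$, we list $O(1/\varepsilon^2)$ rank-one tensors such that every unit rank-one $u$ with $|\langle u,W\rangle|\ge\varepsilon\|W\|$ is close to one of them. Here "close" means that the squared sines of the $p$ angles between corresponding factors sum to $O(\log(1/\varepsilon))$, regardless of $p$ and $d$. Both the list size and this radius are optimal up to constants. Earlier algorithms for locating heavy rank-one tensors in this generality take time exponential in $\mathrm{poly}(1/\varepsilon)$, even with unlimited memory.

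Next, for a tensor train that has such a $u$, we find a rank-one tensor of correlation $\varepsilon^{O(\log(1/\varepsilon))}$ in polynomial time, and one of correlation $\varepsilon^{O(1/\gamma)}$ with an extra factor $\exp(\tilde O(\varepsilon^{-\gamma}))$ in the time. Finally, we apply our heavy hitters algorithm to tensor and polynomial kernel classifiers, and we answer the question of [1] on heavy monomials.

## 1 Introduction

We consider a tensor $W\in(\mathbb C^d)^{\otimes p}$ that starts at zero and receives updates $W\leftarrow W+x_1\otimes\cdots\otimes x_p$. The updates may cancel arbitrarily. Our goal is to describe the dominant structure of $W$ in space and time polynomial in $p$. This model was studied in [1], following [2], because the optimal weight vector $w_*$ of a classifier with low-rank tensor inputs or a polynomial kernel is such a sum. Its heavy hitters are meant to reveal the features that the classifier relies on.

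The features reported in [1] are single entries, and at high order even a very simple classifier may have no heavy entry. If $W=z^{\otimes p}$ with $z=(e_1+e_2)/\sqrt2$, then $W$ is one rank-one pattern, yet its largest entry is $2^{-p/2}$. Rank-one patterns are the usual components in tensor regression [3]. For a polynomial kernel, they are the feature vectors of the inputs themselves. We therefore ask for all heavy rank-one patterns.

A *product tensor* is $u=u_1\otimes\cdots\otimes u_p$ with unit factors. It is *$\varepsilon$-heavy* if $|\langle u,W\rangle|\ge\varepsilon\|W\|$, where $\|\cdot\|$ is the Euclidean norm. The heavy product tensors generally form a continuum, so they can only be listed up to some resolution. We measure resolution by
$$\Delta(u,v)=\sum_{i=1}^p\big(1-|\langle u_i,v_i\rangle|^2\big),$$
which is the Hamming distance on standard basis tensors. We consider two problems.

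**Problem 1 (Basis-Free Point Query).** *Output a succinct tensor $\widetilde W$ such that $|\langle u,\widetilde W\rangle-\langle u,W\rangle|\le\varepsilon\|W\|$ for all product tensors $u$ simultaneously.*

**Problem 2 (Basis-Free Heavy Hitters).** *Output a list $L$ of $O(1/\varepsilon^2)$ product tensors such that every $\varepsilon$-heavy product tensor $u$ has $\Delta(u,v)=O(\log(1/\varepsilon))$ for some $v\in L$.*

Neither bound in Problem 2 can be improved (Theorem 3.4). The problem is of interest when $p\gg\log(1/\varepsilon)$. Two random product tensors are at distance $\Theta(p)$, whereas the permitted error, summed over all modes, does not grow with $p$.

### 1.1 Our Contributions

**Basis-free heavy hitters in polynomial time.** Our main result, Theorem 3.3, solves Problem 2 with a linear sketch of size $d\cdot\mathrm{poly}(p/\varepsilon)$ and query time $\mathrm{poly}(pd/\varepsilon)$. It assumes nothing about $W$: no low rank, symmetry, genericity or separation.

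The prefix search of [1] does not extend to this problem, since the prefixes now form a continuum. Guessing each factor, or losing a constant factor in correlation at each mode, costs $2^{\Theta(p)}$. Our algorithm makes only $O(\log(1/\varepsilon))$ random moves. It sweeps greedily through a block of modes, and then either subtracts what it found or contracts the whole block with a Gaussian vector. We show that one of these two moves increases the normalized correlation with the unknown $u$ by a constant factor, with constant probability. The same increase pays for the error made on the block.

**Finding a rank-one tensor that is itself heavy.** Let $\omega(W)=\max_u|\langle u,W\rangle|$, over product tensors $u$, be the spectral norm. Approximating it within $\varepsilon\|W\|$ is NP-hard for inverse polynomial $\varepsilon$, already at order four (see [4, Section 1.1]). Suppose $W$ is a tensor train with $\omega(W)\ge\varepsilon\|W\|$. For any $q\ge2$, we find a product tensor of correlation $\varepsilon^{O(1+\log_q(1/\varepsilon))}$ in time $\varepsilon^{-O(q)}$ times a polynomial in the input size (Theorem 4.1). The correlation does not depend on $p$ or $d$.

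**Learning product states.** The algorithms also work when the input consists of copies of an unknown mixed quantum state (Theorem 2.2). This is the model of the closest earlier work [4, 5].

**Tensor and kernel classification.** We solve Problems 1 and 2 for $w_*$ in one pass. For the degree-$p$ polynomial kernel, this covers all unit inputs classified with margin $\varepsilon$ by $O(1/\varepsilon^2)$ caps of angular radius $O(\sqrt{\log(1/\varepsilon)/p})$. By a separate short argument, we find the heavy *monomials* of $w_*$ in $\mathrm{poly}(\varepsilon^{-1}p\log d)$ space and query time, up to problem-dependent parameters. This was left open in [1].

**Limitations.** The exponent of $1/\varepsilon$ in our query time is a large constant, and we make no practical claims. The elements of the list in Problem 2 need not be heavy themselves. We do not know whether correlation $\varepsilon^{O(1)}$ with $W$ can be reached in polynomial time.

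### 1.2 Related work

**Heavy Hitters in a Fixed Basis.** CountSketch [6] solves $\ell_2$ point query for vectors. Searching over prefixes in an exponentially large basis goes back to Goldreich and Levin [7]. The tensor algorithm of [1] combines such a search with the sketch of [8]. In all of these, the basis is fixed in advance.

**Heavy Rank-One Tensors and Product States.** Additive approximation schemes for $\omega(W)$, with exponential dependence on $\mathrm{poly}(1/\varepsilon)$, go back to [9]. The work closest to ours is that of Bakshi et al. [4], who cover the high-fidelity product states of a $p$-qubit state in time $p^{\mathrm{poly}(1/\varepsilon)}$. The idea of a cover and the packing bound in Lemma B.1 are theirs. They also give a polynomial-time learner for fidelity above $5/6$, a regime in which we use Lemma 3.1 instead. Bernasconi and Malavolta [10] extend the cover to larger local dimension. Bao, Helsen and Nguyen [5] give a fixed-parameter learner, still exponential in $\mathrm{poly}(1/\varepsilon)$.

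These algorithms return nearly optimal product states, which ours do not. To our knowledge, ours is the first to locate all heavy product tensors in time polynomial in both $p$ and $1/\varepsilon$.

**Amplifying Correlation.** The plan of raising fidelity by a constant factor for logarithmically many rounds appears in stabilizer bootstrapping [11], where it gives quasipolynomial algorithms for discrete classes of states. Gaussian reweighting is used to round tensor decompositions in [12]. We apply it to adaptively chosen blocks, and combine it with deflation so that errors telescope. Section 4 uses color coding [13] and random vectors from the top eigenspaces of marginals. Related devices appear in [5].

**Sketching Tensor Trains.** Our solution to Problem 1 is a preprocessing step built from known ideas. These are sequential truncation [14, 15], its agnostic version [4, Appendix B], and sketches of tensor trains [16, 17].

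### 1.3 Preliminaries

Throughout, $\varepsilon,\delta\in(0,1/2]$, $d\ge2$ and $W\ne0$. Space is counted in words. We assume exact arithmetic, Gaussian sampling and polynomial-time eigendecomposition. Success probabilities refer to a fixed query time.

Inner products are conjugate-linear in the first argument. For a set $B$ of modes, $u_B=\bigotimes_{i\in B}u_i$, and an empty product is $1$. If $y$ is a tensor on some of the modes of $X$, then $y^*X$ is the partial inner product, a tensor on the other modes. The *marginal* of $X$ on a mode is the positive semidefinite matrix $\rho$ with $\langle y,\rho y\rangle=\|y^*X\|^2$. We use
$$\Delta(u,v)=\tfrac12\sum_i\|u_iu_i^*-v_iv_i^*\|_F^2,\qquad |\langle u,v\rangle|^2\le e^{-\Delta(u,v)}.$$
In particular, $\sqrt\Delta$ obeys the triangle inequality.

A *tensor train of rank $r$* represents a tensor whose flattenings across the cuts $\{1,\dots,i\}\mid\{i+1,\dots,p\}$ have rank at most $r$, using $O(pdr^2)$ words. A sum of $r$ rank-one tensors is an example. Sums, inner products, marginals, orthogonalization and exact recompression take time $\mathrm{poly}(p,d,r)$ [14]. Operators have an analogous representation. Under tensor products of objects on disjoint, possibly interleaved, sets of modes, ranks multiply.

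**Definition 1.1 (Classification Assumptions).** *The examples $(x_t,y_t)$, $t\in[T]$, arrive in arbitrary order. Each $x_t$ is a real tensor with $\|x_t\|\le1$, given as a sum of rank-one tensors, and $y_t\in\{\pm1\}$. The loss $\ell$ is convex and $\beta$-smooth. For $\lambda>0$ we set $\kappa=1+\beta/\lambda$ and*
$$w_*=\operatorname{argmin}_w\ \frac1T\sum_{t}\ell(y_t\langle w,x_t\rangle)+\frac\lambda2\|w\|^2 .$$

## 2 Basis-Free Point Query

A *chain sketch* of width $m$ on $n$ modes is the matrix $S^{(n)}$ defined by $S^{(0)}=1$ and $S^{(j)}=G_j(S^{(j-1)}\otimes I_d)$. Each $G_j$ has $m$ rows and independent complex Gaussian entries of variance $1/m$. A chain sketch can be applied to a rank-one tensor or a tensor train one mode at a time.

The *median* of several vectors or matrices is the one at the center of the smallest Euclidean ball containing more than half of them, among balls centered at one of them. If more than half lie within $\xi$ of a point, the median lies within $3\xi$ of that point.

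> **Algorithm 1.** Sketching a tensor into a tensor train. Here $D=\lceil12p/\varepsilon^2\rceil$ and $m=10^4pD^3$. Every sketch is kept in $O(\log(p/\delta))$ independent copies, and medians are taken over the copies.
>
> **function** INITIALIZATION()
> - Draw independent chain sketches of width $m$: $S_i$ on the modes $<i$, for $i\le p+1$, and $S_i'$ on the modes $>i$, for $i\le p$.
>
> **function** UPDATE($x_1\otimes\cdots\otimes x_p$)
> - Maintain $Y_i=(S_i\otimes I_d\otimes S_i')W$ for $i\le p$, and $Y_{p+1}=S_{p+1}W$.
>
> **function** QUERY()
> - Set $U_0=1$. For $i=1,\dots,p$:
>   - Form $\widehat Z=((S_iU_{i-1})^*\otimes I_d\otimes I)Y_i$, as a matrix with columns indexed by the last factor. Let $\widehat\rho_i$ be the median of $\widehat Z\widehat Z^*$.
>   - Let the columns of $E_i$ be the top $D$ orthonormal eigenvectors of $\widehat\rho_i$, or all of them if there are fewer. Implicitly set $U_i=(U_{i-1}\otimes I_d)E_i$.
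> - Return $\widetilde W=U_pc$, where $c$ is the median of $(S_{p+1}U_p)^*Y_{p+1}$.

**Theorem 2.1 (Basis-Free Point Query).** *With probability $1-\delta$, Algorithm 1 solves Problem 1 with a tensor train $\widetilde W$ of rank $O(p/\varepsilon^2)$ and $\|\widetilde W\|\le2\|W\|$. Up to a factor $\log(1/\delta)$, the space is $d\cdot\mathrm{poly}(p/\varepsilon)$, the update time is $\mathrm{poly}(p/\varepsilon)\sum_i\mathrm{nnz}(x_i)$, and the query time is $\mathrm{poly}(pd/\varepsilon)$.*

The tensor $\widetilde W$ can be far from $W$ in Euclidean norm, since only its correlations with product tensors are controlled. Replacing the sketches by tomography gives the following.

**Theorem 2.2 (Copies of a Quantum State).** *Let $\sigma$ be a density matrix on $(\mathbb C^d)^{\otimes p}$. Using $\mathrm{poly}(pd/\varepsilon)\log(1/\delta)$ copies and time, a quantum algorithm outputs a tensor train $\widetilde W$ with one extra mode and $\|\widetilde W\|\le1$. With probability $1-\delta$, it satisfies $\big|\|u^*\widetilde W\|-\sqrt{\langle u,\sigma u\rangle}\big|\le\varepsilon$ for all product tensors $u$.*

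Both theorems are proved in Appendix A.

## 3 Basis-Free Heavy Hitters

We may now assume that $W$ is a tensor train. The *greedy sweep* of a tensor $X$ on modes $s,\dots,p$ starts from $X_{s-1}=X$. For $i=s,\dots,p$, it takes a top unit eigenvector $v_i$ of the marginal of $X_{i-1}$ on mode $i$, and sets $X_i=v_i^*X_{i-1}$. If some product tensor captures nearly all of $X$ on a block, the sweep does almost as well, however long the block is.

**Lemma 3.1 (Greedy Sweep).** *Let $\|X\|=1$ and $s\le e\le p$. If $\|u_{[s,e]}^*X\|^2\ge15/16$ for some unit vectors $u_s,\dots,u_e$, then $\|X_e\|^2\ge7/8$.*

> **Algorithm 2.** Sampling one candidate. Here $K=\lfloor128\ln(1/\varepsilon)\rfloor+1$. The run fails if $X$ becomes zero, or if it has not returned after $K$ rounds.
>
> **function** SAMPLE($W$)
> - Set $X\leftarrow W/\|W\|$, $s\leftarrow1$, $J\leftarrow\emptyset$. In each round:
>   - Run the greedy sweep on $X$, overwriting $v_s,\dots,v_p$. Let $e$ be the first index with $\|X_e\|^2<7/8$, or $e=p+1$ if there is none. Let $B=\{s,\dots,e-1\}$.
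>   - Toss a fair coin to choose one of two moves.
>     - *Deflate:* set $X\leftarrow X-v_B\otimes X_{e-1}$.
>     - *Advance:* if $e\le p$, add $e$ to $J$. If $e\ge p$, return $(v,J)$. Otherwise draw a standard complex Gaussian tensor $g$ on the modes $s,\dots,e$, and set $X\leftarrow g^*X$ and $s\leftarrow e+1$.
>   - Normalize $X$.

To see why this works, fix a heavy $u$. If $v_B$ accounts for little of the correlation with $u$, then deflating keeps that correlation and removes most of the norm. Otherwise $v_B$ is an acceptable estimate of $u_B$. In that case Lemma 3.1 shows that a constant fraction of $X$ is orthogonal to $u_{[s,e]}$, and a Gaussian contraction suppresses that part with constant probability.

**Theorem 3.2 (One Run).** *Let $W$ be a tensor train of rank $r$, and let $u$ be $\varepsilon$-heavy. Algorithm 2 takes time $\mathrm{poly}(p,d,r,K)$. With probability at least $2^{-18K}=\varepsilon^{O(1)}$, it returns $(v,J)$ with*
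$$|J|\le K\qquad\text{and}\qquad\prod_{i\notin J}|\langle u_i,v_i\rangle|^2\ge8^{-K}\varepsilon^2=\varepsilon^{O(1)}.$$
*In that case $\Delta(u,v)\le4K$.*

Thus $v$ has polynomial correlation with $u$ outside a known set of logarithmically many modes. For constant $d$, such as qubits, those modes can be filled with random basis vectors. This gives $|\langle u,v\rangle|\ge\varepsilon^{O(1)}$ with probability $\varepsilon^{O(1)}$.

Repeating the algorithm and pruning the candidates gives our main theorem.

**Theorem 3.3 (Basis-Free Heavy Hitters).** *Problem 2 can be solved with probability $1-\delta$ in each of the following settings. All resource bounds carry a further factor $\mathrm{polylog}(1/\delta)$.*

1. *For a tensor train of rank $r$, in time $\mathrm{poly}(pdr/\varepsilon)$.*
2. *Under rank-one updates, by a linear sketch with space $d\cdot\mathrm{poly}(p/\varepsilon)$, update time $\mathrm{poly}(p/\varepsilon)\sum_i\mathrm{nnz}(x_i)$ and query time $\mathrm{poly}(pd/\varepsilon)$.*
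3. *For a density matrix $\sigma$, where $u$ is heavy if $\langle u,\sigma u\rangle\ge\varepsilon^2$, with $\mathrm{poly}(pd/\varepsilon)$ copies and time.*

**Theorem 3.4 (Optimality).** *Say that a list has radius $R$ if every $\varepsilon$-heavy $u$ has $\Delta(u,v)\le R$ for some listed $v$. If $d\ge\varepsilon^{-2}$, then for some $W$, every list of radius less than $p/4$ has at least $\lfloor\varepsilon^{-2}\rfloor$ elements. If $p\ge k:=\lfloor2\log_2(1/\varepsilon)\rfloor$, then for some $W$, every list of radius $k/10$ has $2^{\Omega(d)}$ elements.*

The proofs are in Appendix B.

## 4 Finding a Heavy Rank-One Tensor

**Theorem 4.1 (Correlation versus Time).** *Let $q\ge2$, and let $W$ be a tensor train of rank $r$ with $\omega(W)\ge\varepsilon\|W\|$. In time $\mathrm{poly}(p,d,r)\,\varepsilon^{-O(q)}\log(1/\delta)$, and with probability $1-\delta$, one can find a product tensor $v$ with*
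$$|\langle v,W\rangle|\ge\varepsilon^{O(1+\log_q(1/\varepsilon))}\|W\|.$$

Taking $q=2$ gives polynomial time. Taking $q=2\varepsilon^{-\gamma}$, for $\gamma\in(0,1]$, gives correlation $\varepsilon^{O(1/\gamma)}$. The proof, in Appendix C, uses Theorem 3.2 to reduce the order from $p$ to $O(\log(1/\varepsilon))$ with only polynomial loss.

In a stream, let $\xi$ be the correlation guaranteed by Theorem 4.1 for the parameter $\varepsilon/4$, and run Algorithm 1 with accuracy $\xi\varepsilon/4$. Then $\|\widetilde W\|\ge\omega(\widetilde W)\ge\varepsilon\|W\|/2\ge\varepsilon\|\widetilde W\|/4$, so the output for $\widetilde W$ satisfies $|\langle v,W\rangle|\ge\xi\varepsilon\|W\|/4$. The space is polynomial for $q=2\varepsilon^{-\gamma}$ with fixed $\gamma$, and quasipolynomial in $1/\varepsilon$ for $q=2$.

## 5 Low Rank Tensor Classification and Kernel Classification

We use two known results. Write $N=\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))$.

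**Theorem 5.1 (Tensor Sketches; [8] and [1, Theorems 4.1 and 4.3]).** *There are random real linear sketches of size $N$, computable on a rank-one tensor in time $N\sum_i\mathrm{nnz}(x_i)$, with the following guarantees.*

- *(a) A sketch $R$ such that, for fixed $x,y$, we have $|\langle Rx,Ry\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|$ with probability $1-\delta$.*
- *(b) A sketch from which one computes, in time $N$, a list of $O(1/\varepsilon^2)$ indices that contains all $\varepsilon$-heavy entries with probability $1-\delta$.*

To pass from sums to classifiers, we sketch the linear part of the loss exactly and subsample the rest. This is a control variate in the spirit of [18].

**Lemma 5.2 (Sketching the Optimal Weights).** *Assume Definition 1.1, and let $\mathcal A$ be any linear sketch. In one pass we can compute $\mathcal A\widetilde w$, where $\widetilde w$ is a linear combination of the $x_t$ that is independent of $\mathcal A$, and $\|\widetilde w-w_*\|\le\varepsilon\|w_*\|$ with probability $1-\delta$. The algorithm stores $O(\kappa^2\varepsilon^{-2}\log(1/\delta))$ values of $\mathcal A$ and $\mathrm{poly}(\kappa N)$ further words.*

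**Theorem 5.3 (Basis-Free Heavy Hitters for Classification).** *Under Definition 1.1, Problems 1 and 2 for $W=w_*$ can be solved in one pass with probability $1-\delta$. The space is $d\cdot\mathrm{poly}(\kappa N)$, the update time is $\mathrm{poly}(\kappa N)$ per nonzero entry of the input factors, and the query time is $\mathrm{poly}(\kappa dN)$.*

*With the same resources one can list $O(1/\varepsilon^2)$ real unit vectors such that every real unit $z$ with $|\langle w_*,z^{\otimes p}\rangle|\ge\varepsilon\|w_*\|$ satisfies $1-\langle z,z'\rangle^2=O(\log(1/\varepsilon)/p)$ for some listed $z'$.*

Finally, consider a polynomial kernel, where each $x_t$ is the $p$-th tensor power of a vector. A *monomial* is an orbit of indices in $[d]^p$ under reordering. It is *$\varepsilon$-heavy* if the entries of $w_*$ in that orbit have Euclidean norm at least $\varepsilon\|w_*\|$. The method of [1] pays $p^{O(c)}$ for monomials at Hamming distance $c$ from a pure power, and that paper asks whether polynomial space is possible for all $c$.

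**Theorem 5.4 (Heavy Monomials).** *For a polynomial kernel under Definition 1.1, a one-pass algorithm lists $O(1/\varepsilon^2)$ monomials that include all $\varepsilon$-heavy ones, with probability $1-\delta$. The space, the query time, and the update time per nonzero input coordinate are $\mathrm{poly}(\varepsilon^{-1}\kappa p\log(d/\delta))$.*

The proofs are in Appendix D.

## References

[1] A. Mahankali and D. P. Woodruff. Linear and kernel classification in the streaming model: Improved bounds for heavy hitters. *NeurIPS*, 2021.

[2] K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. *SIGMOD*, 2018.

[3] H. Zhou, L. Li, and H. Zhu. Tensor regression with applications in neuroimaging data analysis. *JASA*, 108(502), 2013.

[4] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. *STOC*, 2025. arXiv:2411.04283.

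[5] Z. Bao, J. Helsen, and T. Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979, 2026.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.*, 312(1), 2004.

[7] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[8] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[9] W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.

[10] M. Bernasconi and G. Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637, 2026.

[11] S. Chen, W. Gong, Q. Ye, and Z. Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. *STOC*, 2025.

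[12] B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[13] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

[14] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33(5), 2011.

[15] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 1:149, 2010.

[16] D. Kressner, B. Vandereycken, and R. Voorhaar. Streaming tensor train approximation. *SIAM J. Sci. Comput.*, 45(5), 2023.

[17] A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. *ITCS*, 2024.

[18] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4), 1994.

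## A Proofs for Point Query

**Lemma A.1.** *A chain sketch $S$ of width $m\ge p$ on at most $p$ modes satisfies, for fixed matrices $A,B$,*
$$\mathbb E\|A^*S^*SB-A^*B\|_F^2\le\frac{2p}{m}\|A\|_F^2\|B\|_F^2 .$$

*Proof.* It suffices to treat unit vectors $x,y$. Let $x_j,y_j$ be their images after $G_1,\dots,G_j$ have been applied. View $x_{j-1},y_{j-1}$ as matrices with rows indexed by the domain of $G_j$. Then $\langle x_j,y_j\rangle=\operatorname{tr}(G_j^*G_j\,y_{j-1}x_{j-1}^*)$. Given the earlier matrices, this has mean $\langle x_{j-1},y_{j-1}\rangle$ and variance
$$\|y_{j-1}x_{j-1}^*\|_F^2/m\le\|x_{j-1}\|^2\|y_{j-1}\|^2/m .$$
Taking $y=x$ gives $\mathbb E\|x_j\|^4\le(1+1/m)^j$. For general $y$, Cauchy–Schwarz bounds the sum of the variances of the martingale increments by $\sum_{j<p}(1+1/m)^j/m=(1+1/m)^p-1\le2p/m$. ∎

**Proof of Theorem 2.1.** Scale so that $\|W\|=1$. Each $U_i$ is an isometry with at most $D$ columns, and $U_{i-1}$ is independent of $S_i$ and $S_i'$. Define
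$$Z=(U_{i-1}^*\otimes I)W,\qquad Z'=(U_{i-1}^*S_i^*S_i\otimes I)W,$$
as matrices with columns indexed by the modes $>i$. Let $\rho_i=ZZ^*$, which has trace at most $1$.

Put $\eta=\sqrt{20p/m}\le1/(21D^{3/2})$. By Lemma A.1 and Markov's inequality, each copy satisfies both
$$\|Z'-Z\|_F\le\eta\sqrt D\qquad\text{and}\qquad\|\widehat Z\widehat Z^*-Z'Z'^*\|_F\le\eta\|Z'\|_F^2$$
with probability at least $0.8$. In that case $\|Z'\|_F\le2$, so $\|\widehat Z\widehat Z^*-\rho_i\|_F\le3\eta\sqrt D+4\eta\le1/(3D)$. The first bound also applies to the estimate of $U_p^*W$. After taking medians, with probability $1-\delta$,
$$\|\widehat\rho_i-\rho_i\|\le1/D\ \text{ for all }i,\qquad\|c-U_p^*W\|\le3\eta\sqrt D\le\varepsilon/2 .$$
The $(D+1)$-st eigenvalue of $\rho_i$ is at most $1/D$, so that of $\widehat\rho_i$ is at most $2/D$. Hence every $y$ orthogonal to the columns of $E_i$ satisfies
$$\langle y,\rho_iy\rangle\le3\|y\|^2/D.\tag{1}$$

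The projectors $\Pi_i=U_iU_i^*\otimes I$ decrease from $\Pi_0=I$. For a product tensor $u$,
$$(\Pi_{i-1}-\Pi_i)u=\big((U_{i-1}\otimes I_d)y_i\big)\otimes u_{>i},$$
where $y_i$ is orthogonal to the columns of $E_i$ and $\sum_i\|y_i\|^2\le1$. By (1),
$$|\langle u,W-\Pi_pW\rangle|\le\sum_i\sqrt{\langle y_i,\rho_iy_i\rangle}\le\sqrt{3p/D}\le\varepsilon/2 .$$
Since $\|\widetilde W-\Pi_pW\|\le\varepsilon/2$, both guarantees follow. The matrices $E_i$ and the vector $c$ form a tensor train of rank $D$. Each $S_iU_{i-1}$ is computed by the recursion $M\leftarrow G_j(M\otimes I_d)E_j$. The resource bounds follow from the sizes of the $G_j$ and $Y_i$. ∎

**Proof of Theorem 2.2.** Use the same recursion with $\rho_i=(U_{i-1}\otimes I_d)^*(\operatorname{tr}_{>i}\sigma)(U_{i-1}\otimes I_d)$. This subnormalized state is obtained from one copy of $\sigma$ by applying $E_1^*,\dots,E_{i-1}^*$ in turn. Each is a postselected operation in dimension at most $Dd$. Entrywise tomography therefore estimates $\rho_i$ within $1/D$ with polynomial resources.

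Then (1) holds, and the argument above gives $\|\sigma^{1/2}(u-\Pi_pu)\|\le\varepsilon/2$. Finally, estimate $U_p^*\sigma U_p$ within $\varepsilon^2/4$ by a positive semidefinite $\widehat\sigma$ of trace at most $1$. Output $\widetilde W=U_p\widehat\sigma^{1/2}$, with the column index as the extra mode. Then $\|u^*\widetilde W\|$ is within $\varepsilon/2$ of $\|\sigma^{1/2}\Pi_pu\|$. ∎

## B Proofs for Heavy Hitters

**Proof of Lemma 3.1.** Define
$$\Lambda_i=\|X_i\|^2-\|u_{[i+1,e]}^*X_i\|^2\ge0,\qquad\nu_i=\|X_{i-1}\|^2-\|X_i\|^2\ge0 .$$
By assumption $\Lambda_{s-1}\le1/16$. We show by induction on $i\in[s,e]$ that
$$\Lambda_{i-1}\ge\Lambda_i+\nu_i/2.\tag{2}$$
Summing (2) gives $\sum_i\nu_i\le1/8$, which is the lemma.

The induction hypothesis gives $\Lambda_{i-1}\le1/16$ and $\|X_{i-1}\|^2\ge7/8$. On the modes $>i$, let $P=u_{[i+1,e]}u_{[i+1,e]}^*\otimes I$ and $Q=I-P$. Then
$$\Lambda_i=\|QX_i\|^2\le\|(I\otimes Q)X_{i-1}\|^2\le\Lambda_{i-1}.$$
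Also $\nu_i\le\Lambda_{i-1}$, because the choice of $v_i$ gives $\|X_i\|\ge\|u_i^*X_{i-1}\|$.

Write $u_i=\alpha v_i+\alpha'v'$ with a unit vector $v'\perp v_i$, and let $R=v'^*X_{i-1}$. Then $\|R\|^2\le\nu_i$. Since $v_i$ is an eigenvector of the marginal, $R\perp X_i$. Therefore
$$A:=\|PX_i\|^2=\|X_{i-1}\|^2-\nu_i-\Lambda_i\ge\tfrac34,\qquad b:=\|PR\|^2\le\tfrac1{16},$$
$$c:=|\langle PX_i,PR\rangle|=|\langle QX_i,QR\rangle|\le\sqrt{\nu_i}/4 .$$
It follows that
$$\|Pu_i^*X_{i-1}\|^2\le A-|\alpha'|^2(A-b)+2|\alpha'|c\le A+\frac{c^2}{A-b}\le A+\frac{\nu_i}{11}.$$
Subtracting from $\|X_{i-1}\|^2$ gives $\Lambda_{i-1}\ge\Lambda_i+\nu_i-\nu_i/11$, which implies (2). ∎

**Proof of Theorem 3.2.** At the start of a round, let $F=|\langle u_{\ge s},X\rangle|^2$, and let $F'$ be the same quantity at the start of the next round. Initially $F\ge\varepsilon^2$. After the sweep, define
$$a=|\langle u_B,v_B\rangle|,\qquad\psi=u_{>e}^*X,\qquad G=\|\psi\|^2 .$$
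Then $G\ge F$, and $G=1$ if $e\ge p$. We now say when a round is *good*, and show that this has conditional probability at least $2^{-18}$ whenever $F>0$.

*Case 1: $a^2G\le F/4$.* The round is good if it deflates. The subtracted tensor satisfies
$$|\langle u_{\ge s},v_B\otimes X_{e-1}\rangle|=a\,|\langle v_B\otimes u_e,\psi\rangle|\le a\sqrt G\le\sqrt F/2,$$
where $u_e$ is omitted if $e=p+1$. So the remainder has inner product at least $\sqrt F/2$ in absolute value with $u_{\ge s}$. Its squared norm is $1-\|X_{e-1}\|^2\le1/8$. Hence $F'\ge2F$.

*Case 2: $a^2G>F/4$ and $e\ge p$.* The round is good if it advances. The algorithm then returns, and $a^2>F/4$.

*Case 3: $a^2G>F/4$ and $e<p$.* The round is good if it advances and
$$F'\ge\mu:=\tfrac{32}{63}(G+F).\tag{3}$$
Since $\|X_e\|^2<7/8$, Lemma 3.1 gives $f:=\|u_{[s,e]}^*X\|^2<15/16$. Let $\tau=|\langle g,u_{[s,e]}\rangle|^2$. A standard complex Gaussian satisfies
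$$\mathbb E\,|\langle g,x\rangle|^2|\langle g,y\rangle|^2=\|x\|^2\|y\|^2+|\langle x,y\rangle|^2 .$$
Applying this to $\psi$, and to each slice of $X$ along the modes $>e$, gives
$$\mathbb E\big[\tau|\langle g,\psi\rangle|^2\big]=G+F,\qquad\mathbb E\big[\tau\|g^*X\|^2\big]=1+f<\tfrac{31}{16}.$$
Set $Y=\tau\big(|\langle g,\psi\rangle|^2-\mu\|g^*X\|^2\big)$. Then $\mathbb EY\ge(G+F)/63\ge G/63$. By Cauchy–Schwarz and $\mathbb E|\langle g,x\rangle|^8=24\|x\|^8$,
$$\mathbb E\big[\max(Y,0)^2\big]\le\mathbb E\big[\tau^2|\langle g,\psi\rangle|^4\big]\le24G^2 .$$
A second application of Cauchy–Schwarz gives $\Pr[Y>0]\ge1/(24\cdot63^2)>2^{-17}$. Since $F'=|\langle g,\psi\rangle|^2/\|g^*X\|^2$, the event $Y>0$ implies (3). In turn, (3) gives $F'\ge\frac{64}{63}F$ and $F'\ge G/2$, and so
$$a^2>\frac F{4G}\ge\frac F{8F'}.\tag{4}$$

*Combining the rounds.* Every good round that does not return multiplies $F$ by at least $64/63\ge e^{1/64}$. Since $F\le1$, a run of good rounds returns within $K$ rounds. Such a run has probability at least $2^{-18K}$.

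The blocks $B$ of the advancing rounds partition $[p]\setminus J$, and $|J|\le K$. Set $F'=1$ for the last round, so that $a^2\ge F/(8F')$ holds there as well. In deflating rounds, $1\ge F/(8F')$. Multiplying over all rounds, the ratios $F/F'$ telescope, and we get
$$\prod_{i\notin J}|\langle u_i,v_i\rangle|^2\ge8^{-K}\varepsilon^2 .$$
Using $1-x\le\ln(1/x)$, we conclude that $\Delta(u,v)\le K+K\ln8+2\ln(1/\varepsilon)\le4K$.

*Running time.* Deflation applies $(I-v_Bv_B^*)\otimes I$. This raises the rank by at most one at cuts inside $B$, and does not raise it at other cuts. To advance, orthogonalize the train to write $X=\sum_kL_k\otimes R_k$ across the cut after $e$, with orthonormal $L_k$. Then $g^*X$ is distributed as $\sum_k\zeta_kR_k$ for independent standard complex Gaussians $\zeta_k$, so $g$ is never formed. All ranks stay at most $r+K$. ∎

**Lemma B.1 (Packing, as in [4]).** *Let $W,\phi_1,\dots,\phi_n$ be unit vectors with $|\langle\phi_a,W\rangle|\ge\eta$ for all $a$, and $|\langle\phi_a,\phi_b\rangle|\le\eta^2/2$ for $a\ne b$. Then $n\le2/\eta^2$.*

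*Proof.* The Gram matrix of the $\phi_a$ has norm at most $1+n\eta^2/2$, and at least $\sum_a|\langle\phi_a,W\rangle|^2\ge n\eta^2$. ∎

For a product tensor $v$, let $P_i=v_iv_i^*$ and $Q_i=I-P_i$. Define orthogonal projectors $\Pi_v^{j}$ by
$$\bigotimes_i(P_i+zQ_i)=\sum_jz^j\,\Pi_v^j,$$
and let $\Pi_v^{\le h}=\sum_{j\le h}\Pi_v^j$. The range of $\Pi_v^{\le h}$ plays the role of a Hamming ball around $v$.

**Lemma B.2.** *For product tensors $u,v$,*
$$\|u-\Pi_v^{\le h}u\|^2\le2^{-h}e^{\Delta(u,v)},\qquad\|\Pi_u^{\le h}\Pi_v^{\le h}\|\le4^he^{-\Delta(u,v)/4}.$$

*Proof.* Let $s_i=|\langle u_i,v_i\rangle|$. The first bound follows from $\sum_j2^j\|\Pi_v^ju\|^2=\prod_i(2-s_i^2)\le e^{\Delta(u,v)}$.

For the second, let $A_v=\sum_j2^{-j}\Pi_v^j=\bigotimes_i\frac{I+v_iv_i^*}2$. Since $\|A_v^{-1}\Pi_v^{\le h}\|\le2^h$, we have $\|\Pi_u^{\le h}\Pi_v^{\le h}\|\le4^h\|A_uA_v\|$. The matrix $u_iu_i^*+v_iv_i^*$ has norm $1+s_i$, and $u_iu_i^*v_iv_i^*$ has norm $s_i$. So the $i$-th factor of $A_uA_v$ has norm at most $(1+s_i)/2\le1-(1-s_i^2)/4$. ∎

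**Proof of Theorem 3.3.** For part 1, let $\|W\|=1$. Choose an integer $h$ and a number $\Delta_2$, both $O(\log(1/\varepsilon))$, such that
$$2^{-h}e^{4K}\le\varepsilon^2/4,\qquad4^he^{-\Delta_2/4}\le\varepsilon^2/8.\tag{5}$$
Run Algorithm 2 independently $\lceil2^{18K}\ln(2/(\varepsilon^2\delta))\rceil$ times. Discard each candidate $v$ with $\|\Pi_v^{\le h}W\|<\varepsilon/2$. This norm is computed in polynomial time by interpolating $z\mapsto\langle W,\bigotimes_i(P_i+zQ_i)W\rangle$. Output a maximal subset $L$ of the remaining candidates with pairwise $\Delta>\Delta_2$.

*Size.* By Lemma B.2 and (5), the normalized vectors $\Pi_v^{\le h}W$, for $v\in L$, satisfy Lemma B.1 with $\eta=\varepsilon/2$. Thus $|L|\le8/\varepsilon^2$.

*Coverage.* Fix a maximal set $\mathcal N$ of $\varepsilon$-heavy product tensors with pairwise $\Delta>\Delta_1:=2\ln(2/\varepsilon^2)$. Their pairwise inner products are at most $\varepsilon^2/2$ in absolute value, so $|\mathcal N|\le2/\varepsilon^2$. By Theorem 3.2 and a union bound, with probability $1-\delta$ every $u\in\mathcal N$ has a candidate $v$ with $\Delta(u,v)\le4K$. That candidate is not discarded, because
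$$\|\Pi_v^{\le h}W\|\ge|\langle\Pi_v^{\le h}u,W\rangle|\ge\varepsilon/2.\tag{6}$$
By the maximality of $\mathcal N$ and $L$, every heavy product tensor is within $\sqrt{\Delta_1}+\sqrt{4K}+\sqrt{\Delta_2}$ of $L$ in the distance $\sqrt\Delta$. This proves part 1.

For part 2, apply Theorem 2.1 with accuracy $\varepsilon/2$. Every $u$ that is $\varepsilon$-heavy for $W$ is $(\varepsilon/4)$-heavy for $\widetilde W$, so part 1 applies.

For part 3, apply Theorem 2.2 with accuracy $\varepsilon/2$. Every heavy $u$ extends to a product tensor $u\otimes u_{p+1}$ that is $(\varepsilon/2)$-heavy for $\widetilde W$. Apply part 1, whose proof allows modes of different dimensions, and drop the last factor. ∎

**Proof of Theorem 3.4.** Two tensors served by the same element of a list of radius $R$ have $\Delta\le4R$. For the first claim, take $W=\sum_{a\le\varepsilon^{-2}}e_a^{\otimes p}$. Its summands are heavy and have pairwise $\Delta=p$.

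For the second, take $W=e_1^{\otimes p}$. Choose $2^{\Omega(d)}$ real unit vectors $z\perp e_1$ with pairwise inner products in $[-\frac12,\frac12]$. The tensors $((e_1+z)/\sqrt2)^{\otimes k}\otimes e_1^{\otimes(p-k)}$ are heavy and have pairwise $\Delta\ge7k/16>4k/10$. ∎

## C Proof of Theorem 4.1

Let $\|W\|=1$, and fix an $\varepsilon$-heavy $u$. We describe a trial that takes time $\mathrm{poly}(pdr/\varepsilon)$ and succeeds with probability $\varepsilon^{O(q)}$. Repeating it and keeping the best output proves the theorem. A trial that meets a zero tensor or a zero subspace is abandoned.

**Step 1: Reducing the order.** By Theorem 3.2, with probability $\varepsilon^{O(1)}$ we obtain $v$ with $\Delta(u,v)\le4K$. By (6), some $j\in\{0,\dots,h\}$ has
$$|\langle\Pi_v^ju,W\rangle|\ge\frac{\varepsilon}{2(h+1)}.$$
Guess $j$ uniformly. If $j=0$, output $v$, which has at least this correlation.

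Otherwise, color the modes independently and uniformly with $j$ colors. Let $\mathcal K_c$ be the subspace, on the modes of color $c$, spanned by tensors that have one factor orthogonal to the corresponding $v_i$ and agree with $v$ in the other factors. Let $\Pi$ be the projector onto $\mathcal K_1\otimes\cdots\otimes\mathcal K_j$, and regard $T=\Pi W$ as a tensor of order $j$.

A given set of $j$ modes receives distinct colors with probability $j!/j^j\ge e^{-j}$, so $\mathbb E\,\Pi=(j!/j^j)\Pi_v^j$. Moreover, $\Pi u$ is a tensor product of $j$ vectors of norm at most $1$. Hence
$$\mathbb E\,\omega(T)\ge\mathbb E|\langle\Pi u,W\rangle|\ge2\varepsilon_1,\qquad\varepsilon_1:=\frac{e^{-j}\varepsilon}{4(h+1)}.$$
Since $\omega(T)\le\|T\|\le1$, we have $\omega(T)\ge\varepsilon_1$ with probability at least $\varepsilon_1=\varepsilon^{O(1)}$.

**Step 2: Contracting the modes of $T$.** Let $\varepsilon_2=6^{-j}\varepsilon_1=\varepsilon^{O(1)}$ and $\theta=\varepsilon_2^2/9$. Start from $X=T$. For $c=1,\dots,j$, let $\rho$ be the marginal of $X/\|X\|$ on $\mathcal K_c$. Let $\mathcal E_1$ be the span of its eigenvectors with eigenvalue at least $1/q$. Let $\mathcal E_2$ be the span of those with eigenvalue in $[\theta,1/q)$. Choose $\mathcal E\in\{\mathcal E_1,\mathcal E_2\}$ by a fair coin, draw a standard complex Gaussian $g\in\mathcal E$, and set
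$$y_c=g/\|g\|,\qquad X\leftarrow y_c^*X .$$

We maintain the invariant $\omega(X)/\|X\|\ge\varepsilon_2$. Let $\psi\in\mathcal K_c$ be the contraction of $X$ with an optimal product tensor on the later modes. Then $\|\psi\|=\omega(X)$ and $\psi\psi^*\preceq\|X\|^2\rho$. So the component of $\psi$ orthogonal to $\mathcal E_1\oplus\mathcal E_2$ has norm at most $\sqrt\theta\|X\|\le\omega(X)/3$. Thus for one of the two choices of $\mathcal E$, the projection of $\psi$ onto $\mathcal E$ has norm at least $\frac23\omega(X)$.

Let $\widehat\psi$ be the direction of that projection, and write $g=\zeta\widehat\psi+g'$ with $g'\perp\widehat\psi$. The variable $|\zeta|^2$ is exponential with mean $1$ and is independent of $g'$. By Markov's inequality for $g'$, with probability at least $e^{-q}/8$ the coin is correct and
$$q\le|\zeta|^2\le q+1,\qquad\|g'\|^2\le4\dim\mathcal E,\qquad\langle g',\rho g'\rangle\le4 .$$
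On this event, $\omega(g^*X)\ge|\langle g,\psi\rangle|\ge\frac23\sqrt q\,\omega(X)$. There are two cases.

- If $\mathcal E=\mathcal E_1$, then $\dim\mathcal E\le q$ and $\|g\|^2\le9q$. Both $\omega(X)$ and $\omega(X)/\|X\|$ are multiplied by at least $2/9$.
- If $\mathcal E=\mathcal E_2$, then $\dim\mathcal E\le1/\theta$ and $\|g\|^2\le9q/\theta$. So $\omega(X)$ is multiplied by at least $\frac29\sqrt\theta$. Also $\|g^*X\|/\|X\|=\|\rho^{1/2}g\|\le\sqrt{(q+1)/q}+2\le4$, so $\omega(X)/\|X\|$ is multiplied by at least $\sqrt q/6$.

Each step multiplies the ratio by at least $1/6$, so the invariant holds. All $j$ steps succeed with probability at least $(e^{-q}/8)^j=\varepsilon^{O(q)}$. If $n$ of them are of the second kind, then $\varepsilon_2q^{n/2}\le1$, because the ratio never exceeds $1$. Therefore $n\le2\log_q(1/\varepsilon_2)$, and
$$|\langle y_1\otimes\cdots\otimes y_j,W\rangle|\ge\varepsilon_2\,\theta^{n/2}\ge\varepsilon^{O(1+\log_q(1/\varepsilon))}.\tag{7}$$

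The tensor $T$ is never formed. Up to normalization, an entry of $\rho$ equals $\langle W,OW\rangle$, where $O$ is a tensor product of one operator per color. Each such operator is the projector onto $\mathcal K_c$ or an outer product of two vectors of $\mathcal K_c$, and so has train rank at most $4$. Hence $O$ has rank at most $4^j=\mathrm{poly}(1/\varepsilon)$.

**Step 3: Returning to a product tensor.** The unit vector $y_c$ is specified by vectors $z_i\perp v_i$, one for each mode $i$ of color $c$, with $\sum_i\|z_i\|^2=1$. For $|\zeta|=1$, the rank-one tensor $w_c(\zeta)=\bigotimes_i(v_i+\zeta z_i)$ on these modes has norm at most $e^{1/2}$. Moreover,
$$y_c=\frac1{p+1}\sum_{\zeta^{p+1}=1}\zeta^{-1}w_c(\zeta).$$
For $c=1,\dots,j$ in turn, replace $y_c$ in (7) by the best of these $p+1$ tensors. By the triangle inequality, the left side of (7) does not decrease. Every tensor evaluated along the way has train rank at most $2^j$. Normalizing the final rank-one tensor loses a factor of at most $e^{j/2}=\mathrm{poly}(1/\varepsilon)$. ∎

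## D Proofs for Classification

**Proof of Lemma 5.2.** Let $z_t=y_tx_t$, $\ell_0(s)=\ell(s)-\ell'(0)s$, and $b=\frac{\ell'(0)}T\sum_tz_t$. Note that $|\ell_0'(s)|\le\beta|s|$. By reservoir sampling, draw $n=O(\kappa^2\varepsilon^{-2}\log(1/\delta))$ independent uniform indices $t_1,\dots,t_n$. Store the images of $b,z_{t_1},\dots,z_{t_n}$ under $\mathcal A$ and under a sketch $R$ from Theorem 5.1(a). Define
$$L^\circ(w)=\langle b,w\rangle+\frac1n\sum_j\ell_0(\langle z_{t_j},w\rangle)+\frac\lambda2\langle w,w\rangle .$$
The gradient $\nabla L^\circ(w_*)$ is an average of $n$ independent mean-zero vectors of norm at most $2\beta\|w_*\|$. By Hoeffding's inequality in Hilbert space [19], its norm is at most $2\beta\|w_*\|\sqrt{2\ln(4/\delta)/n}$ with probability $1-\delta/2$. By strong convexity, the minimizer $w^\circ$ then satisfies $\|w^\circ-w_*\|\le\varepsilon\|w_*\|/4$. Stationarity shows that $w^\circ$ lies in $V=\operatorname{span}(b,z_{t_1},\dots,z_{t_n})$ and that $\|b\|\le(\lambda+\beta)\|w^\circ\|$.

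Choose the failure probability of $R$ to be $\delta2^{-O(n)}$. By a union bound over a net of $V$, with probability $1-\delta/2$ it preserves all inner products between unit vectors of $V$ within $\eta=\varepsilon/(64\kappa)$. Its size is $\mathrm{poly}(\kappa N)$.

Let $L^R$ be $L^\circ$ on $V$, with each $\langle x,y\rangle$ replaced by $\langle Rx,Ry\rangle$. It is $(\lambda/2)$-strongly convex. Comparing the three terms with those of $L^\circ$, its derivative at $w^\circ$ in any unit direction is at most
$$\eta\|b\|+3\beta\eta\|w^\circ\|+\lambda\eta\|w^\circ\|\le4\eta\lambda\kappa\|w^\circ\| .$$
So its minimizer is within $8\eta\kappa\|w^\circ\|\le\varepsilon\|w_*\|/4$ of $w^\circ$.

Gradient descent from zero in the space $RV$ approximates this minimizer to relative error $\varepsilon/4$ in $O(\kappa\log(1/\varepsilon))$ steps. It produces coefficients on $Rb,Rz_{t_1},\dots,Rz_{t_n}$. The same coefficients define $\widetilde w$ and give $\mathcal A\widetilde w$. ∎

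**Proof of Theorem 5.3.** Apply Lemma 5.2 with accuracy $\varepsilon/4$ to the sketches of Theorems 2.1 and 3.3, each with parameter $\varepsilon/2$. The point query error is at most $\frac\varepsilon4\|w_*\|+\frac\varepsilon2\|\widetilde w\|\le\varepsilon\|w_*\|$. Every $u$ that is $\varepsilon$-heavy for $w_*$ is $(\varepsilon/2)$-heavy for $\widetilde w$.

For the last claim, replace each listed $v$ by a top real unit eigenvector $z'$ of $\operatorname{Re}\sum_iv_iv_i^*$. This vector minimizes $\Delta(z'^{\otimes p},v)$ over real unit vectors. By the triangle inequality for $\sqrt\Delta$,
$$p\,(1-\langle z,z'\rangle^2)=\Delta(z^{\otimes p},z'^{\otimes p})\le4\Delta(z^{\otimes p},v).\qquad∎$$

**Proof of Theorem 5.4.** By Lemma 5.2, it suffices to give a linear sketch for $W=\sum_ta_tx_t^{\otimes p}$, where now $x_t\in\mathbb R^d$. Identify a monomial with its exponent vector $\alpha$. The norm of $W$ on its orbit is $|W_\alpha|$, where
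$$W_\alpha=\sqrt{p!/\alpha!}\,\sum_ta_tx_t^\alpha,\qquad\sum_\alpha W_\alpha^2=\|W\|^2 .$$
Let $M=2p^2$, and let $\chi:[d]\to[M]$ be a pairwise independent hash function. For $c\in[M]$, define a vector indexed by $\{0\}\cup([d]\times[p])$:
$$\xi_c(x,s)=e_0+\sum_{i:\chi(i)=c}\ \sum_{k=1}^p\frac{(sx_i)^k}{\sqrt{k!}}\,e_{i,k}.$$
Let $\Phi(x)$ be the coefficient of $s^p$ in $\sqrt{p!}\,\bigotimes_c\xi_c(x,s)$. For each $\alpha$ of degree $p$ on whose support $\chi$ is injective, $\Phi(x)$ has one entry equal to $\sqrt{p!/\alpha!}\,x^\alpha$, at an index that spells out $\alpha$. Its other entries are zero.

Hence $\sum_ta_t\Phi(x_t)$ is linear in $W$, has norm at most $\|W\|$, and contains any given $W_\alpha$ as an entry with probability at least $3/4$. By interpolation in $s$, $\Phi(x)$ is a fixed linear combination of $Mp+1$ rank-one tensors. The factors of each have at most $M+p\cdot\mathrm{nnz}(x)$ nonzero entries in total.

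Apply Theorem 5.1(b) to this tensor of order $M$, with failure probability $1/12$. Each heavy monomial is reported with probability at least $2/3$. Repeat $O(\log(1/(\varepsilon\delta)))$ times independently, and keep the monomials reported in more than half of the repetitions. There are $O(1/\varepsilon^2)$ of them. Since at most $1/\varepsilon^2$ monomials are heavy, a Chernoff bound and a union bound show that all heavy ones are kept with probability $1-\delta$. ∎
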